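# Continuous-time structural failure time model for intermittent treatment with unobserved intake

Claude

*Autonomous unpublished manuscript*

## Abstract

Patients with chronic disease collect their medication at a pharmacy and take it at home. Healthcare databases record only the first of these events. Structural failure time models need the second, and current methods impute it from the dispensing dates. In this work, we show that the effect on survival of the treatment actually taken is identified from dispensing records alone, with no model for intake and no validation data. The timing of intake is unrestricted and the treatment may have a legacy effect, provided that the supply and its effect are exhausted within a known period after the last dispensing. The effect is the unique root of a monotone equation whose weights are death rates during lapses in treatment. We construct an estimator with second-order bias and prove a matching minimax lower bound. The root-$n$ rate is attainable exactly when a refill cycle is more likely to end in a lapse than in death. We also determine how much identification is lost to administrative censoring.

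## 1 Introduction

Structural failure time models adjust for time-dependent confounding by removing the effect of the treatment received from the observed failure time (Robins, 1992; Lok, 2008; Vansteelandt and Joffe, 2014). This calculation requires the treatment history.

Electronic healthcare records and claims databases do not contain that history. They give the dates on which a drug was dispensed and the days of supply. Patients skip doses, halve them, and keep leftovers, so any rule that converts dispensing dates into exposure misclassifies it (Hempenius et al., 2021).

Yang et al. (2020) developed the continuous-time structural failure time model (ctSFTM) for permanent discontinuation. Wang et al. (2024) extended it to intermittent treatment by modeling the refill process. They point out that dispensing is only a proxy for intake, but their model counts a patient as treated for exactly the days supplied. It also excludes legacy effects and effects that change upon re-initiation. Other work supplies a model for the missing intake. Examples are a waiting time model in case-control studies (Støvring et al., 2021), an adherence model in g-estimation (Spicker et al., 2024), and a hidden Markov model in randomized trials (Wang, Chan and Gao, 2026).

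However, such models are hard to check when intake is never seen. Without one, a basic difficulty arises. A late refill suggests slow intake, and slow intake changes survival. Refills are therefore informative about death even when there is no confounding at all.

In this work, we show that no model for intake is needed. We use one fact: after a long enough period without a refill, the total intake is known, although its timing is not. The results are as follows.

* The effect is identified by an explicit monotone equation (Theorem 1).
* The equation gives an estimator whose bias is of second order in the nuisance errors (Theorem 2). Its rate is minimax, and changes from $n^{-1/2}$ to a slower power at an exact threshold (Theorem 3).
* Identification persists with continuously recorded covariates and arbitrarily confounded refills within treatment episodes (Theorem 4).
* A finite follow-up leaves an identified set whose worst-case diameter decays exponentially, with an exponent that we determine (Theorem 5).

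To our knowledge, these are the first identification and optimality results for this model with unrestricted, unobserved timing of intake. Several ingredients are borrowed. Robins (2008) assumed no confounding only among subjects who would survive a further fixed period, in order to handle reverse causation for an observed exposure. Our Assumption 2 has the same form. The weights use the classical exponential martingale of a failure time (Andersen et al., 1993). The correction for nuisance estimation follows the orthogonalization principle of Chernozhukov et al. (2018). Hu and Wager (2023) obtained polynomial minimax rates by truncating products of weights in a different hidden-state problem.

## 2 Notation, model, and assumptions

### 2.1 Revisit of ctSFTM

Let $T<\infty$ be the failure time and $A_t$ the treatment taken at time $t$. Without effect modifiers, the ctSFTM runs a clock

$$U(t)=\int_0^t e^{\psi A_s}\,ds=t+\theta\int_0^tA_s\,ds,\qquad \theta=e^\psi-1. \tag{1}$$

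The variable $U=U(T)$ mimics the failure time under no treatment. The last expression in (1) also defines the model for partial doses $A_t\in[0,1]$. Our parameter is $\theta$. It lies in a known interval $\Theta=[\theta_-,\theta_+]$ with $-1<\theta_-<\theta_+$.

Each dispensing supplies $w$ days of treatment. Wang et al. (2024) set $A_t=1$ for those $w$ days and $A_t=0$ otherwise. A natural way to avoid this assumption is to censor patients at their next refill, and to evaluate survival once the supply must have been finished. This does not work.

To see why, let $U$ be exponential with rate $\alpha$. Independently of $U$, a fraction $p$ of patients take their supply during $(0,w]$ and refill at $w$. The rest take it during $(w,2w]$ and do not refill. The Kaplan–Meier estimate at $2w$ converges to

$$e^{-\alpha(2w+\theta w)}\,(1-p+pe^{-\alpha\theta w}).$$

Survival after one supply is the first factor alone. As $\alpha w\to0$, the apparent effect tends to $(1+p)\theta$.

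### 2.2 The proposed model

Subjects are independent and identically distributed, and censoring is deferred to Section 4. Let $V_0=0$. For a patient alive at the dispensing time $V_k$, let $G_k\in[w,\infty]$ be the waiting time to the next one, and put $V_{k+1}=V_k+G_k$. The next dispensing takes place if $T>V_{k+1}$. We call $(V_k,V_{k+1}]$ cycle $k$.

Covariates $L_k$ are recorded at $V_k$, and $H_k=(L_0,V_1,L_1,\dots,V_k,L_k)$. The *record* consists of $T$ and the $H_k$ with $V_k<T$. It contains nothing about intake.

Fix a known washout period $b>w$, and define the *horizon*

$$B_k=V_k+b+\theta w(k+1).$$

This is what the clock would show at time $V_k+b$ if all $k+1$ supplies had been taken and no more had been collected.

**Assumption 1 (Washout).** There is a continuous, strictly increasing clock $U(t)$ with $U(0)=0$ and $U(T)=U$. Whenever $V_k<T$ and $V_k\le t\le\min(V_{k+1},T)$, it satisfies

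$$\{U(t)-B_k\}^+=(t-V_k-b)^+. \tag{2}$$

Under (1), Assumption 1 holds if the unused stock $(k+1)w-\int_0^tA_s\,ds$ stays between $0$ and $(V_k+b-t)^+$. Indeed, $U(t)-B_k$ equals $t-V_k-b$ minus $\theta$ times the stock, and $\theta>-1$. Patients may thus take their pills in any pattern and carry leftovers forward. The clock need not have the form (1), so a legacy effect that ends by $V_k+b$ is also allowed.

Write $X_k=U-B_k$ and $\mathcal A_k=\{T>V_k,\ X_k>0\}$.

**Assumption 2 (No Unmeasured Confounding Beyond the Horizon).** $G_k$ and $U$ are independent given $H_k$ and $\mathcal A_k$.

This follows from the usual requirement that $G_k$ and $U$ be independent given $H_k$ and $T>V_k$. It is weaker in two ways. First, imminent death may affect refills arbitrarily. Second, refills may be driven by hidden stock and hidden habits.

For the second point, suppose that intake and refills are generated from the past without reference to $U$, and that covariates depend only on $U$ and the recorded past. When $U>B_k$, the patient reaches $V_k$ whatever the intake. The likelihood then factorizes, and Assumption 2 holds. The assumption can fail if hidden intake affects both the covariates and later refills. Assumptions 1 and 2 remain true when $b$ is increased, so an upper bound for $b$ suffices.

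A *lapse* occurs in cycle $k$ if $G_k>b$ and $T>V_k+b$. It begins at $V_k+b$. A dispensing that ends a lapse is a *restart*, and the dispensings from a restart to the next lapse form an *episode*. We use restarts within $b$ days of the beginning of a lapse:

$$R_k=\{b<G_k\le2b,\ T>V_{k+1}\}.$$

Given $H_k$ and $\mathcal A_k$, let $F_k$ be the law of $G_k$. Let $\alpha_k$ and $\Lambda_k$ be the hazard and cumulative hazard of $X_k$. Put $\tau=2b+\theta_+w$.

**Assumption 3 (Positivity of Lapses).** The hazard $\alpha_k$ exists and is positive and integrable on $[0,\tau]$. Moreover, $F_k(b+\tau,\infty]>0$, and $F_k[w,b]\le\rho$ for a constant $\rho\in(0,1)$. Finally, $P(R_k)>0$ for some $k$.

Some condition of this kind is necessary. If every patient refills on time and takes every dose, then $U=(1+\theta)T$, and $\theta$ cannot be separated from the scale of $U$.

## 3 Estimation

Although $\alpha_k$ is defined through $U$, it is observable. Lemma A.1 shows that $\alpha_k(x)$ is the death rate $x$ days into a lapse, among patients with history $H_k$.

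Let $J_k$ be the first cycle after $k$ with a lapse, and set $J_k=\infty$ if there is none. For a candidate value $\vartheta\in\Theta$, define

$$d_j(\vartheta)=\Lambda_j(G_j+\vartheta w)-\Lambda_j\{(G_j-b)^+\},$$

$$W_k(\vartheta)=1(G_k\le 2b,\ J_k<\infty)\exp\Big\{\sum_{j=k}^{J_k-1}d_j(\vartheta)\Big\}.$$

**Theorem 1.** *Under Assumptions 1–3, almost surely on $R_k$,*

$$E\{W_k(\vartheta)\mid H_k,G_k,R_k\}\ \begin{cases}<1,&\vartheta<\theta,\\=1,&\vartheta=\theta,\\>1,&\vartheta>\theta.\end{cases} \tag{3}$$

*In particular, $\theta$ is identified from the law of the record.*

The proof is given in Supplementary material B. Each refill moves the horizon forward by exactly $G_j+\theta w$, whatever the patient has taken. The factor $e^{d_j(\theta)}$ compensates for those whose $U$ is overtaken by this move. We cannot tell during an episode whether a patient is beyond the horizon, but we can tell at the next lapse.

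With a constant hazard $\alpha$, equation (3) reads

$$E\big[1(\text{alive at the next lapse})\,e^{\alpha(\ell+\theta wN)}\mid\text{restart}\big]=1.$$

Here $\ell$ is the time from the restart to the next lapse, and $N$ is the number of dispensings in the episode.

**Remark 1 (Heterogeneous Treatment Effects).** The proof conditions on $(H_k,G_k)$ and uses only the increments of the horizon within one episode. Suppose that the supplies of the episode starting at $V_{k+1}$ have an arbitrary effect $\theta(H_k,G_k)\in\Theta$, with the horizons defined accordingly. The same proof then identifies this function nonparametrically on $R_k$. The effect may therefore change upon re-initiation and be modified by the history at that time.

We now estimate a constant $\theta$. Let $K$ be the first cycle with a lapse. Write $R=\{K<\infty\}\cap R_K$, $N=J_K-K$ and $W=W_K$. For constants $\rho,\pi,c\in(0,1)$, let $\mathcal P$ be the class of laws that satisfy Assumptions 1–3 and

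$$c\le\alpha_k\le 1/c\ \text{ on }[0,\tau],\qquad F_k(b+\tau,\infty]\ge c,\qquad P(R)\ge c,$$

$$e^{-\Lambda_k(v+\theta w)}\ge\pi\quad\text{for }F_k\text{-almost every }v\le b.$$

Thus $1-\rho$ bounds the probability of a lapse per cycle from below, and $1-\pi$ bounds the probability of death per cycle from above. Both refer to patients beyond the horizon. Define

$$m=\Big\lceil\frac{\log n}{\log\{1/(\rho\pi)\}}\Big\rceil,\qquad s_m=\sum_{i=1}^m(\rho/\pi)^i,\qquad r_n=(s_m/n)^{1/2}.$$

Summing the series gives

$$r_n\asymp\begin{cases}n^{-1/2},&\rho<\pi,\\(\log n/n)^{1/2},&\rho=\pi,\\n^{-\log\rho/\log(\rho\pi)},&\rho>\pi.\end{cases}$$

For $x>0$, the at-risk and death processes in a lapse are

$$Y_k(x)=1\{\min(T,V_{k+1})\ge V_k+b+x\},$$

$$D_k(x)=1\{V_k+b<T\le\min(V_k+b+x,V_{k+1})\}.$$

Let $I_k=(b,2b]$ if there has been no lapse before cycle $k$, and $I_k=[w,b]$ otherwise. To correct for the estimation of $\alpha_k$, we use the ratio of regressions

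$$\omega_k(x)=\frac{E\big[1\{G_k\in I_k,\ (G_k-b)^+<x\le G_k+\theta w\}\,W_k(\theta)\mid H_k\big]}{P\{Y_k(x)=1\mid H_k\}}. \tag{4}$$

It is bounded by $e^{\tau/c}/c$ on $[0,\tau]$; see (C.1). The estimator is computed in three steps.

**Step 1.** From an independent auxiliary sample, obtain estimates $\hat\alpha_k\in[c,1/c]$ and $\hat\omega_k\in[0,e^{\tau/c}/c]$, and a preliminary value $\tilde\theta\in\Theta$. The choice $\hat\omega_k=0$ is allowed and needs no $\tilde\theta$.

**Step 2.** Compute $\hat W(\vartheta)$ by substituting $\hat\alpha_k$ for $\alpha_k$, and compute the residuals

$$\hat Q_k=\int_0^\tau\hat\omega_k(x)\{dD_k(x)-Y_k(x)\hat\alpha_k(x)\,dx\}.$$

**Step 3.** Form the estimating function

$$\Psi(\vartheta)=1_R\Big[1(N\le m)\{\hat W(\vartheta)+\hat W(\tilde\theta)\hat Q_{K+N}\}-1\Big]+1(K<\infty)\hat Q_K.$$

With $\mathbb P_n$ the sample mean, set $\hat\theta=\inf\{\vartheta\in\Theta:\mathbb P_n\Psi(\vartheta)\ge0\}$, where $\inf\emptyset=\theta_+$. The function $\Psi$ is continuous and nondecreasing, so $\hat\theta$ can be found by bisection.

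Let $e_1$ and $e_2$ be the errors of $\hat\alpha_k$ and $\hat\omega_k$, in the supremum norm over $k$, histories and $x\le\tau$. Let $e_3=|\tilde\theta-\theta|$, with $e_3=0$ when $\hat\omega_k=0$. Put

$$h_n=r_n+e_1(e_1+e_2+e_3).$$

**Theorem 2.** *Let $P\in\mathcal P$, and condition on the auxiliary sample.*

*(a) There is a constant $M$, depending only on the constants that define $\mathcal P$, such that if $m(e_1+e_3)\le1$, then*

$$P(|\hat\theta-\theta|>\lambda h_n)\le M/\lambda^2\qquad\text{for }M\le\lambda\le1/(mh_n).$$

*(b) Suppose that $\rho<\pi$, that $\theta$ is interior to $\Theta$, and that each $\alpha_k$ is continuous. Suppose also that $m(e_1+e_3)\to0$, $e_2\to0$ and $e_1(e_1+e_2+e_3)=o(n^{-1/2})$. Then $n^{1/2}(\hat\theta-\theta)$ converges in distribution to a normal law with mean zero and variance $E\Phi^2/\Gamma^2$, where*

$$\Phi=1_R\{W(\theta)(1+Q_{K+N})-1\}+1(K<\infty)Q_K,$$

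$$\Gamma=w\,E\Big\{1_RW(\theta)\sum_{j=K}^{K+N-1}\alpha_j(G_j+\theta w)\Big\},$$

*and $Q_k$ is the residual computed with the true $\alpha_k$ and $\omega_k$.*

The proof is given in Supplementary material C. Nuisance errors of order $o(n^{-1/4})$ suffice for part (b). The next theorem shows that the slower rate for $\rho\ge\pi$ belongs to the problem and not to the estimator.

**Theorem 3.** *Fix $\rho,\pi\in(0,1)$, and let $c$ be sufficiently small. There is $\kappa>0$ such that, for all large $n$,*

$$\inf_{\check\theta}\ \sup_{P\in\mathcal P}P(|\check\theta-\theta|\ge\kappa r_n)\ge1/3,$$

*where the infimum is over all estimators based on $n$ records. The bound already holds over laws that satisfy (1) with partial doses, have no covariates and a known constant lapse hazard, and in which intake and dispensing are independent of $U$.*

The proof is given in Supplementary material D and E. Consider any subclass of $\mathcal P$ that contains these laws and over which $\alpha_k$ can be estimated with $e_1=O_P(n^{-1/2})$ uniformly. Examples are an unknown constant hazard, and a log-linear hazard with bounded regressors and uniformly nonsingular information. By Theorem 2 with $\hat\omega_k=0$, the minimax rate over this subclass is $r_n$. The same holds for nonparametric subclasses over which $h_n=O_P(r_n)$ and $m(e_1+e_3)=o_P(1)$ uniformly. In all these cases, the root-$n$ rate is attainable if and only if $1-\rho>1-\pi$.

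For identification alone, Assumption 2 and the restriction on when covariates are recorded can both be replaced. Let $\mathcal H_t$ be the filtration generated by dispensings, death and an arbitrary càdlàg covariate process, all now part of the record. Let $\mathcal G_t=\mathcal H_t\vee\sigma(U)$, and take both filtrations to be right-continuous.

**Theorem 4.** *Suppose that Assumption 1 holds and that, for constants $c>0$ and $\rho<1$:*

1. *The counting process of restarts has a $\mathcal G$-intensity $\lambda_t$ that is $\mathcal H$-predictable and lies in $[c,1/c]$ during lapses.*
2. *Given $\mathcal G_{V_k}$, the probability of another dispensing within $b$ days is at most $\rho$.*
3. *$P(K<\infty)>0$, and $S(x)=P(X_K>x\mid K<\infty)$ satisfies $0<S(x+h)\le e^{-ch}S(x)$ for $x,h\ge0$.*

*Then $\theta$ is identified from the law of the record.*

The proof is given in Supplementary material F. Condition 1 is the no unmeasured confounding assumption of Wang et al. (2024), imposed only during lapses. Subject to condition 2, refills within an episode may depend on $U$ in any way. The argument uses the far tail of $T$, and we claim no rate in this larger model.

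## 4 Censoring

Suppose that the hazard of dropout, given the complete record, depends only on the recorded past and is bounded on bounded intervals. Inverse probability of censoring weighting then recovers the law of the record on every bounded interval (Robins and Rotnitzky, 1992). Theorems 1 and 4 therefore continue to identify $\theta$.

Administrative censoring is different, because an episode that is still running at the end of the study never reveals its total intake. Let $\Delta(t)$ be the supremum of $|\theta(P)-\theta(P')|$ over pairs $P,P'\in\mathcal P$ whose records up to time $t$ have the same law.

**Theorem 5.** *If $c$ is sufficiently small, then $\Delta(t)>0$ for every $t$, and*

$$\lim_{t\to\infty}\frac{\log\Delta(t)}{t}=\frac{\log\rho}{b}.$$

The proof is given in Supplementary material G. In the worst case, no finite follow-up gives exact identification. On the exponential scale, however, each further washout period shrinks the uncertainty by the factor $\rho$.

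## 5 Discussion

We have shown that dispensing records determine the effect of the treatment taken, without a model for when it is taken. The information comes from patients who lapse and restart. Its amount depends on whether lapses or deaths end episodes more often.

The washout assumption is substantive. If patients discard an unknown fraction of every supply, then only the product of $\theta$ and the fraction consumed can be learned. Theorem 1 and the rate results require covariates to be updated at dispensings, and they do not cover effect modifiers that change within an episode. Our estimator is optimal in rate, but we have not derived the smallest asymptotic variance.

---

# Supplementary material

Conditional statements given $\mathcal A_k$ hold almost surely on that event. The letter $C$ denotes constants that depend only on those defining $\mathcal P$, and in Section D also on the gap $v$ chosen there.

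## A Two lemmas

**Lemma A.1.** *Under Assumption 1, on $\{T>V_k\}$:*

*(i) $\mathcal A_{k+1}=\mathcal A_k\cap\{X_k>G_k+\theta w\}$.*

*(ii) If $G_k>b$ and $x\in[0,G_k-b]$ is finite, then $T>V_k+b+x$ if and only if $X_k>x$.*

*In particular, a lapse in cycle $k$ is the event $\mathcal A_k\cap\{G_k>b\}$. Under Assumptions 1–3, for $0<x\le\tau$,*

$$\begin{aligned}E\{Y_k(x)\mid H_k,\mathcal A_k\}&=y_k(x):=e^{-\Lambda_k(x)}F_k[b+x,\infty],\\E\{dD_k(x)\mid H_k,\mathcal A_k\}&=y_k(x)\alpha_k(x)\,dx.\end{aligned} \tag{A.1}$$

*Proof.* We have $B_{k+1}-B_k=G_k+\theta w>0$, which gives one inclusion in (i). For the other, suppose that $T\le V_{k+1}$. Then (2) gives

$$X_k\le(G_k-b)^+\le G_k-w<G_k+\theta w.$$

Hence $X_k>G_k+\theta w$ forces $T>V_{k+1}$, and it also gives $X_{k+1}>0$.

For (ii), suppose that $T>V_k+b+x$. By (2), and by continuity if $x=0$, we have $U(V_k+b+x)=B_k+x$. Thus $X_k>x$. If instead $T\le V_k+b+x$, then (2) gives $X_k\le(T-V_k-b)^+\le x$.

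A lapse therefore lasts $\min(X_k,G_k-b)$ days, and ends in death if $X_k\le G_k-b$. The two variables are conditionally independent by Assumption 2, which gives (A.1). ∎

Both $Y_k$ and $D_k$ vanish off $\mathcal A_k$, and $y_k>0$. Hence (A.1) identifies $\alpha_k$ on $[0,\tau]$ as the observed death rate in the lapse.

For $i\ge1$, define

$$Z_{k,i}=1(\mathcal A_{k+i})\,1(G_k\le2b)\,1(G_j\le b\text{ for }k<j<k+i)\exp\Big\{\sum_{j=k}^{k+i-1}d_j(\theta)\Big\}.$$

This is $1(\mathcal A_{k+i})$ times a function of $H_{k+i}$.

**Lemma A.2.** *Under Assumptions 1–3,*

$$E(Z_{k,i+1}\mid H_{k+i},\mathcal A_{k+i})\le\rho Z_{k,i}, \tag{A.2}$$

$$E\{W_k(\theta)1(J_k\ge k+i)\mid H_{k+i},\mathcal A_{k+i}\}=Z_{k,i}, \tag{A.3}$$

$$E\{W_k(\theta)\mid H_k,G_k,\mathcal A_k\}=1(G_k\le2b)\,e^{-\Lambda_k\{(G_k-b)^+\}}. \tag{A.4}$$

*Proof.* Put $j=k+i$. By Lemma A.1,

$$Z_{k,i+1}=Z_{k,i}\,1(G_j\le b)\,1(X_j>G_j+\theta w)\,e^{\Lambda_j(G_j+\theta w)}, \tag{A.5}$$

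$$W_k(\theta)1(J_k=j)=Z_{k,i}1(G_j>b).$$

Given $H_j$ and $\mathcal A_j$, the variables $X_j$ and $G_j$ are independent. The two displays therefore have conditional means $Z_{k,i}F_j[w,b]$ and $Z_{k,i}F_j(b,\infty]$. This proves (A.2), and shows that the two means add up to $Z_{k,i}$.

The events $\mathcal A_j$ decrease and the histories increase, so we can iterate. For $l>i$,

$$Z_{k,i}=E\{W_k(\theta)1(j\le J_k<k+l)+Z_{k,l}\mid H_j,\mathcal A_j\}.$$

The last term contributes at most $\rho^{l-i}Z_{k,i}$. Letting $l\to\infty$ gives (A.3).

Finally, for $G_k\le 2b$,

$$E(Z_{k,1}\mid H_k,G_k,\mathcal A_k)=e^{-\Lambda_k(G_k+\theta w)}e^{d_k(\theta)}.$$

Together with (A.3) for $i=1$, this gives (A.4). ∎

## B Proof of Theorem 1

By Lemma A.1, $R_k=\mathcal A_k\cap\{b<G_k\le2b,\ X_k>G_k-b\}$. For $b<G_k\le2b$, its probability given $(H_k,G_k,\mathcal A_k)$ is $e^{-\Lambda_k(G_k-b)}$, and $W_k$ vanishes outside it. Dividing (A.4) by this probability gives the equality in (3).

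It follows that $\{J_k<\infty\}$ has positive conditional probability. On that event $W_k(\vartheta)$ is strictly increasing in $\vartheta$, because each $\alpha_j$ is positive on $[0,\tau]$. This gives the two inequalities.

By (A.1), $W_k(\vartheta)$ is determined by the record and its law. Hence $\theta$ is identified. ∎

## C Proof of Theorem 2

Write $W$ for $W(\theta)$, and let $Z_i=1_RZ_{K,i}$. The event that no lapse precedes cycle $k$ is determined by $H_k$. We may thus apply Lemma A.2 and Theorem 1 on $\{K=k\}$ and sum over $k$. This gives

$$E(1_RW)=P(R),\qquad E\{1_RW1(N\ge i)\}=EZ_i\le\rho^{i-1}P(R).$$

By (A.1) and (A.4), we have $\omega_k=\nu_k/y_k$, where

$$\nu_k(x)=\int_{I_k}1\{(v-b)^+<x\le v+\theta w\}\,e^{-\Lambda_k\{(v-b)^+\}}F_k(dv)\le1. \tag{C.1}$$

The choice of $m$ gives $(\rho\pi)^m\le1/n$. Therefore

$$\rho^{2m}\le(\rho/\pi)^m/n\le r_n^2. \tag{C.2}$$

**Bias.** Put

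$$\delta_j=\int_{(G_j-b)^+}^{G_j+\theta w}(\hat\alpha_j-\alpha_j)\,dx,\qquad\bar\delta=\sum_{j=K}^{K+N-1}\delta_j.$$

Then $\hat W(\theta)=We^{\bar\delta}$ and $|\bar\delta|\le\tau Ne_1$. The latter is at most $\tau$ on $\{N\le m\}$. Expanding the exponential and using the geometric tail bound above,

$$E\{1_R1(N\le m)\hat W(\theta)\}-P(R)=E(1_RW\bar\delta)+O(\rho^m+e_1^2). \tag{C.3}$$

Define cycle weights

$$\zeta_k=1(\mathcal A_k,\ K\ge k)+\sum_{i\ge1}Z_i1(K+i=k).$$

Each is $1(\mathcal A_k)$ times a function of $H_k$. Assumption 3 gives $P(\mathcal A_k,K\ge k)\le\rho^k$, so $\sum_kE\zeta_k\le2/(1-\rho)$.

By (A.3), $E(1_RW\bar\delta)=\sum_{i\ge0}E(Z_{i+1}\delta_{K+i})$. In the term for cycle $k=K+i$, condition on $(H_k,\mathcal A_k)$ and integrate out first $X_k$ and then $G_k$. For $i\ge1$ use (A.5), and for $i=0$ use the definition of $Z_{k,1}$. The result is

$$E(1_RW\bar\delta)=\sum_kE\Big\{\zeta_k\int_0^\tau\omega_ky_k(\hat\alpha_k-\alpha_k)\,dx\Big\}. \tag{C.4}$$

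The residual $\hat Q_k$ vanishes unless cycle $k$ has a lapse. The two residual terms of $\Psi$ therefore add up to $\sum_k\hat\zeta_k\hat Q_k$. Here $\hat\zeta_k$ is obtained from $\zeta_k$ by computing $Z_i$ with $(\hat\alpha,\tilde\theta)$ and dropping the terms with $i>m$. It is again $1(\mathcal A_k)$ times a function of $H_k$.

For $i\le m$, this substitution changes $Z_i$ by at most $Ci(e_1+e_3)Z_i$. Hence

$$\sum_kE|\hat\zeta_k-\zeta_k|\le C(e_1+e_3+\rho^m).$$

By (A.1),

$$E\sum_k\hat\zeta_k\hat Q_k=-\sum_kE\Big\{\hat\zeta_k\int_0^\tau\hat\omega_ky_k(\hat\alpha_k-\alpha_k)\,dx\Big\}. \tag{C.5}$$

Combining (C.3)–(C.5) and then using (C.2),

$$|E\Psi(\theta)|\le C\{\rho^m+e_1(e_1+e_2+e_3)\}\le Ch_n. \tag{C.6}$$

**Variance.** If $\vartheta\in\Theta$ and $|\vartheta-\theta|\le1/m$, then

$$|\Psi(\vartheta)|\le C\{1+1_RW1(N\le m)\}.$$

On $R\cap\{N=i\}$ we have $W\le e^{\tau/c}\pi^{-(i-1)}$. Thus

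$$E\{1_RW^21(N=i)\}\le C(\rho/\pi)^i, \tag{C.7}$$

and $\operatorname{Var}\{\mathbb P_n\Psi(\vartheta)\}\le Cr_n^2$.

**Slope.** We have

$$E\{1_R1(N\le m)\hat W(\theta)\}\ge e^{-\tau}(1-\rho)c.$$

Increasing $\vartheta$ by $h$ multiplies $\hat W(\vartheta)$ by at least $e^{cwh}$. So for $0\le h\le1$, whenever the arguments lie in $\Theta$,

$$E\Psi(\theta+h)-E\Psi(\theta)\ge h/C,\qquad E\Psi(\theta)-E\Psi(\theta-h)\ge h/C.$$

**Part (a).** Take $h=\lambda h_n$. If $\hat\theta>\theta+h$, then $\theta+h\in\Theta$ and $\mathbb P_n\Psi(\theta+h)<0$. For $\lambda$ above a fixed constant, the mean of this average is at least $h/(2C)$, by (C.6) and the slope bound. Chebyshev's inequality bounds the probability by a constant times $r_n^2/h^2\le\lambda^{-2}$. The event $\hat\theta<\theta-h$ is treated in the same way.

**Part (b).** When $\rho<\pi$, (C.7) gives $E(1_RW^2)<\infty$. Also $\rho^m=o(n^{-1/2})$ by (C.2), so $E\Psi(\theta)=o(n^{-1/2})$ by (C.6). Theorem 1 and (A.1) give $E\Phi=0$.

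Fix $t$ and put $\vartheta_n=\theta+tn^{-1/2}$. By dominated convergence,

$$E\{\Psi(\vartheta_n)-\Phi\}^2\to0,\qquad n^{1/2}E\{\Psi(\vartheta_n)-\Psi(\theta)\}\to t\Gamma.$$

The dominating functions are $C(1+1_RW)^2$ and $C|t|1_RWN1(N<\infty)$. Consequently,

$$n^{1/2}\mathbb P_n\Psi(\vartheta_n)=n^{1/2}\mathbb P_n\Phi+t\Gamma+o_P(1).$$

By monotonicity and continuity, $\hat\theta\le\vartheta_n$ if and only if the left side is nonnegative. Since $\Gamma>0$, the central limit theorem completes the proof. ∎

## D A construction for the lower bounds

We build two laws in which a change of $\theta$ is hidden by a small change in the unobserved stock.

Fix $v\in(w,b)$ and a nonzero interior point $\theta_1$ of $\Theta$. Put

$$\alpha=\frac{\log(1/\pi)}{v+\theta_1w}.$$

For an integer $m\ge1$, let $p_j=(1-\rho)\rho^{j-1}$ for $1\le j<m$, and $p_m=\rho^{m-1}$. Then $q_i=\sum_{j\ge i}p_j=\rho^{i-1}$. Given numbers $z_1,\dots,z_m$, write $\bar z_i=\sum_{j\ge i}p_jz_j/q_i$.

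**Lemma D.1.** *Let $c$ be sufficiently small; the bound on $c$ does not depend on $v$. There is $\epsilon_0>0$, not depending on $m$, with the following property. Suppose that*

$$0<\gamma\le\epsilon_0/m,\qquad\max_j|z_j-1|\le\epsilon_0,\qquad\bar z_1=1,\qquad z_i\ge\bar z_i\ \text{ for all }i.$$

*Then there are $P_0,P_1\in\mathcal P$ of the restricted form in Theorem 3, with lapse hazard $\alpha$ and parameters $\theta_0=\theta_1-\gamma/(\alpha w)$ and $\theta_1$, whose record laws satisfy*

$$\chi^2(P_1,P_0)\le C\sum_{j=1}^m(\rho\pi)^j(z_je^{-\gamma j}-1)^2. \tag{D.1}$$

*If $z_j=e^{\gamma j}$ for all $j<m$, then the records up to time $2b+mv$ have the same law.*

*Proof.* **The two laws.** Under $P_l$, for $l=0,1$, let $U-(b+\theta_lw)$ be exponential with rate $\alpha$ and independent of all behavior. The first supply is taken as prescribed. The gap $G_0$ equals $2b$ or $\infty$, each with probability $1/2$. The records then have the same law up to time $2b$, and also on the event that there is no restart.

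From now on, measure time $t$ from the restart at $2b$. The patient plans $N^*$ dispensings, at times $0,v,\dots,(N^*-1)v$, and none afterwards. Let

$$P_0(N^*=j)=p_j,\qquad P_1(N^*=j)=p_jz_j.$$

Put $\eta=\min(w,b-v)/2$. Under $P_0$, given $N^*=j$, the cumulative intake $a_j(t)$ since the restart interpolates linearly between

$$(0,0),\qquad(iv,\ iw-\eta)\ \text{ for }1\le i\le j,\qquad((j-1)v+b,\ jw).$$

It is constant thereafter. Its slopes before the last knot are $(w-\eta)/v$, $w/v$ and $\eta/(b-v)$, all in $(0,1)$. At $s\le v$ days after a dispensing, the stock lies in $[\eta,\ b-s-\eta]$.

Let $\phi_j$ interpolate linearly between

$$((i-1)v,\ 1/\bar z_i)\ \text{ for }1\le i\le j,\qquad(jv,\ 1/z_j),\qquad((j-1)v+b,\ e^{-\gamma j}),$$

and be constant thereafter. Define the intake $a_j^*$ under $P_1$ by

$$e^{-\alpha\theta_1a_j^*(t)}=\phi_j(t)\,e^{-\alpha\theta_0a_j(t)}.$$

Then $a_j^*(0)=0$, and $a_j^*=jw$ from the last knot onwards. Both $a_j^*-a_j$ and its derivative are bounded by $C\epsilon_0$.

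For small $\epsilon_0$, we have $\theta_0\in\Theta$, and the slopes of $a_j^*$ before the last knot remain in $(0,1)$. The stock condition stated after Assumption 1 holds up to time $jv$ because of the margin $\eta$. It holds afterwards because of the slope and the terminal value. Thus (1) gives Assumption 1 under both laws.

**Membership in $\mathcal P$.** By Lemma A.1, $\mathcal A_k$ is the event that the planned time $V_k$ is finite and $U>B_k$. Independence of $U$ and the plan gives Assumption 2, and $\alpha_k\equiv\alpha$.

The probability of continuing after the $i$th dispensing of the episode is zero for $i=m$. For $i<m$ it is $\rho$ under $P_0$, and $1-(1-\rho)z_i/\bar z_i\le\rho$ under $P_1$. Also $e^{-\alpha(v+\theta_lw)}\ge\pi$ for $l=0,1$.

Finally, $F_k\{\infty\}\ge\min(1/2,1-\rho)$ and $P_l(R)=e^{-\alpha b}/2$. As $v$ ranges over $(w,b)$, the rate $\alpha$ stays in a compact subset of $(0,\infty)$. Both laws therefore belong to $\mathcal P$ for small $c$.

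**Comparison of the records.** Condition on the restart. The probability that $N^*=j$ and the patient is alive at $t$ is

$$f_j(t)=p_je^{-\alpha t-\alpha\theta_0a_j(t)}$$

under $P_0$, and $z_j\phi_j(t)f_j(t)$ under $P_1$.

On $[(i-1)v,iv]$, the paths $a_j$ with $j\ge i$ coincide. The function $\sum_{j\ge i}p_jz_j\phi_j(t)$ is linear on this interval and equals $q_i$ at both endpoints. Hence

$$\sum_{j\ge i}z_j\phi_j(t)f_j(t)=\sum_{j\ge i}f_j(t)$$

throughout the interval. The density of death at $t\le iv$ after exactly $i$ dispensings is therefore the same under both laws.

For death at $t>iv$ after exactly $i$ dispensings, the ratio of the densities is

$$z_i\phi_i(t)-\frac{z_i\phi_i'(t)}{\alpha\{1+\theta_0a_i'(t)\}}.$$

The function $z_i\phi_i$ moves linearly from $1$ to $z_ie^{-\gamma i}$ over an interval of length $b-v$, and then stays constant. The ratio thus differs from $1$ by at most $C|z_ie^{-\gamma i}-1|$. The conditional $P_0$-probability of this region is

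$$f_i(iv)=p_i\pi^ie^{\gamma i+\alpha\theta_0\eta}\le C(\rho\pi)^i.$$

This proves (D.1). If $z_i=e^{\gamma i}$ for all $i<m$, the densities can differ only for $i=m$ and $t>mv$. This proves the last claim. ∎

## E Proof of Theorem 3

Fix $v$, and take $m$ as in Section 3. For a small constant $a>0$, put

$$\xi=a(ns_m)^{-1/2},\qquad z_j=\exp\{\gamma j-\xi(\pi^{-j}-1)\}.$$

Here $\gamma>0$ is the unique solution of $\sum_jp_jz_j=1$. It exists because the sum is less than $1$ at $\gamma=0$ and increases to infinity. We check the conditions of Lemma D.1.

Since $(\rho\pi)^m\ge\rho\pi/n$, we have $ns_m\ge n(\rho/\pi)^m\ge\rho\pi\cdot\pi^{-2m}$. Hence $\xi\pi^{-m}\le a(\rho\pi)^{-1/2}$. Moreover,

$$(1-\rho)(1-\pi)\,s_m/\rho\le\sum_jp_j(\pi^{-j}-1)\le s_m/\rho.$$

Jensen's inequality gives $\sum_jp_j\log z_j\le0$, so $\gamma\le\xi s_m/\rho=ar_n/\rho$. Therefore $m\gamma\to0$. For small $a$ and large $n$, both size conditions of the lemma hold.

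The sequence $\log z_j$ is concave in $j$ and vanishes at $j=0$. If $z_i\ge1$, then $z_j\ge1$ for all $j\le i$, and hence $\bar z_i\le1\le z_i$. If $z_i<1$, then $z_j$ decreases for $j\ge i$, and again $\bar z_i\le z_i$. The lemma therefore applies.

To bound $\gamma$ from below, use $\sum_jjp_j\le1/(1-\rho)$ and the equation defining $\gamma$. When $m\gamma\le1$ and $\xi\pi^{-m}\le1$,

$$\frac{2\gamma}{1-\rho}\ge\sum_jp_j(e^{\gamma j}-1)=\sum_jp_je^{\gamma j}\big\{1-e^{-\xi(\pi^{-j}-1)}\big\}\ge\frac\xi2\sum_jp_j(\pi^{-j}-1).$$

Thus $\theta_1-\theta_0\ge ar_n/C$.

On the other hand, $|z_je^{-\gamma j}-1|\le\xi\pi^{-j}$. By (D.1),

$$\chi^2(P_1,P_0)\le C\xi^2s_m=Ca^2/n.$$

The total variation distance between the laws of $n$ records is at most $\tfrac12(e^{Ca^2}-1)^{1/2}$, which is at most $1/3$ for small $a$. Any test between the two laws then errs with probability at least $1/3$ under one of them. An estimator with error less than $(\theta_1-\theta_0)/2$ determines the correct law, so the theorem follows. ∎

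## F Proof of Theorem 4

Condition throughout on $K<\infty$. Let $\sigma=V_K+b$ and $X=X_K$. Then $X$ is $\mathcal G_\sigma$-measurable. For $t\ge s\ge0$, put

$$\mathcal L_t^s=1\{\text{no restart in }(\sigma+s,\sigma+t]\}\exp\Big(\int_{\sigma+s}^{\sigma+t}\lambda_u\,du\Big),$$

and let $\mathcal L^s_t=1$ for $t<s$. This is the stochastic exponential of minus the restart martingale. It is bounded on bounded intervals, and is therefore a $\mathcal G_{\sigma+t}$-martingale.

By condition 1, $\lambda$ is also the $\mathcal H$-intensity of restarts. Thus $\mathcal L^s_t$ is determined by the record and its law. By (2),

$$S(x)=E\{\mathcal L_x^01(X>x)\}=E\{\mathcal L^0_x1(T>\sigma+x)\},$$

so $S$ is identified.

Fix $m\ge1$ and

$$x>(m+1)b+mw\max(\theta_+,0)+(\theta_+-\theta_-)w.$$

Put $t=x+mw$ and $dP^*=\mathcal L_t^b\,dP$. The laws $P^*$ and $P$ agree on $\mathcal G_{\sigma+b}$. There is at most one restart in $(\sigma,\sigma+b]$. In this proof, let $N$ be the number of dispensings in the episode it starts, with $N=0$ if there is no such restart.

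On $\{N>m\}$, the $(m+1)$th dispensing occurs by time $\sigma+(m+1)b$, and $\mathcal L^b$ still equals $1$ at that time. Optional stopping and condition 2 give

$$P^*(N>m\mid\mathcal G_\sigma)=P(N>m\mid\mathcal G_\sigma)\le\rho^mP(N\ge1\mid\mathcal G_\sigma). \tag{F.1}$$

On $\{X>b\}$, the lapse continues until a restart or until $\sigma+b$. Condition 1 then gives

$$P(N\ge1\mid\mathcal G_\sigma)\ge1-e^{-cb}. \tag{F.2}$$

On $\{N\le m\}$, the last washout period of the episode ends by $\sigma+(m+1)b$. Under $P^*$ there is no further dispensing up to $\sigma+t$. For $(m+1)b<u\le t$, (2) therefore shows that $T>\sigma+u$ if and only if $X>u+\theta wN$. For $\vartheta\in\Theta$, the identified function

$$\mu(\vartheta)=P^*(N\le m,\ T>\sigma+x-\vartheta wN)$$

is thus equal to $P^*\{N\le m,\ X>x-(\vartheta-\theta)wN\}$.

By (F.1),

$$(1-\rho^m)S(x)\le\mu(\theta)\le S(x). \tag{F.3}$$

For $h>0$ with $\theta+h\in\Theta$, (F.1), (F.2) and condition 3 give

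$$\begin{aligned}\mu(\theta+h)-\mu(\theta)&\ge P^*(1\le N\le m,\ x-hw<X\le x)\\&\ge(1-\rho)(1-e^{-cb})(e^{chw}-1)S(x).\end{aligned}$$

Suppose that a second law with the same record law had parameter $\theta+h$. Then (F.3) would also hold for $\mu(\theta+h)$. This would imply

$$(1-\rho)(1-e^{-cb})(e^{chw}-1)\le\rho^m$$

for every $m$, which is impossible. ∎

## G Proof of Theorem 5

**Upper bound.** Choose $k_0$ with $\rho^{k_0+1}\le c/2$. Since $P(k_0<K<\infty)\le\rho^{k_0+1}$, the event $R'=R\cap\{K\le k_0\}$ has probability at least $c/2$. For large $t$, put $m=\lfloor(t-\tau)/b\rfloor-k_0-3$ and

$$\mu(\vartheta)=E\big[1_{R'}\{1(N\le m)W(\vartheta)-1\}\big].$$

On $R'\cap\{N\le m\}$, the second lapse begins by time $(k_0+m+2)b$. The hazards entering $W$ involve at most $\tau$ further days. Hence $\mu$ is determined by the law of the record up to time $t$.

Lemma A.2 and Theorem 1 give $-\rho^m\le\mu(\theta)\le0$. For $\vartheta>\theta$, the bound $\alpha_k\ge c$ gives

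$$\mu(\vartheta)-\mu(\theta)\ge(1-\rho)(c/2)\,cw(\vartheta-\theta).$$

Two parameters compatible with the same censored law therefore differ by at most $C\rho^m$. Thus $\Delta(t)\le C\rho^{t/b}$.

**Lower bound.** Fix $v\in(w,b)$. Put $m=\max(2,\lceil t/v\rceil)$ and $\gamma=a\rho^m$. Since $m\rho^m$ is bounded, $m\gamma$ is uniformly small for small $a$. Let $z_j=e^{\gamma j}$ for $j<m$, and define $z_m$ by $\sum_jp_jz_j=1$. Then

$$0\le1-z_m=\rho^{1-m}\sum_{j<m}p_j(e^{\gamma j}-1)\le\frac{2a}{1-\rho}.$$

Also $\bar z_i\le1\le z_i$ for $i<m$, and $\bar z_m=z_m$. For small $a$, Lemma D.1 gives two laws in $\mathcal P$ with the same record law up to time $t$. Their parameters differ by $a\rho^m/(\alpha w)$.

Hence $\Delta(t)>0$ and $\liminf_{t\to\infty}t^{-1}\log\Delta(t)\ge v^{-1}\log\rho$. Letting $v\uparrow b$ completes the proof. ∎
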